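# Near-optimal attack identification in vehicle platoons: Local tests, set-valued estimation, and the price of exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a detector that never errs can learn about the compromised sensors of a platoon, and at what cost. The platoon is a string of $N$ vehicles with secured relative sensors and known positive noise bounds. A fixed set of at most $b<N$ absolute sensors is attacked. For each margin $\eta\in(0,1]$, we replace the $\binom Nb$ attack hypotheses by at most $15N(b+2)e^{4/\eta}$ local convex tests, combined by two passes along the string per sample. Three results follow. 1) The detector never errs. It identifies every attacked or attack-free sensor found by any detector that remains correct when the bounds are multiplied by $1+\eta$. 2) The associated observer and controller have worst-case estimation and position errors within a factor $1+2\eta$ of the optimum. 3) Under the Exponential Time Hypothesis, no such detector runs in time subexponential in $1/\eta$ and polynomial in the data size. With zero margin and $b\le N-2$, every such detector needs at least $\binom Nb-1$ bits of memory.

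## 1 Introduction

### Motivations and related work

He, Hashemi and Johansson [1] study a platoon in which every vehicle has a vulnerable absolute sensor, and every follower has a secured sensor of its state relative to its predecessor. Their detector lists sensors that are certainly attacked and sensors that are certainly attack-free. It uses a test on adjacent pairs, an innovation test and a counting rule, and so avoids a combinatorial bank of observers. These tests are only sufficient conditions. It is therefore natural to ask whether a cheap detector can draw all the conclusions that the data support.

For general linear systems, attack identification and secure state reconstruction are NP-hard [2,3]. The reductions encode hard instances in the system matrices, so they do not apply to a platoon. Without noise, reconstruction takes polynomial time under eigenvalue observability [3], and for a platoon with $2b<N$ it is a majority vote.

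With noise, the standard approach is to examine sensor subsets. The estimator of [4] runs $\binom Nb$ observers and discards those with large residuals. The set-based estimator of [5] propagates zonotopes indexed by sensor subsets and gives sufficient conditions for identification. Satisfiability solvers [6] and graph search [7] speed up the enumeration, and [8] splits it into smaller local problems. To our knowledge, no polynomial-time method has been shown to approach the best error-free detector for a noisy platoon.

### Contributions

We answer the question for the model of [1], with positive noise bounds and with two message passes along the string per sample.

i) We show that consistency of an attack hypothesis with the whole data record can be checked locally in space and time, up to a factor $1+\eta$ in the bounds (Lemmas 2 and 3). The number of local tests is linear in $N$ and in $b$ (Lemma 1). The resulting detector (Algorithm 1) is optimal up to this margin on every admissible record (Theorem 1).

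ii) The same tests give a state set that lies between the exact sets for the nominal bounds and for bounds multiplied by $1+2\eta$. This yields an observer and a position controller within a factor $1+2\eta$ of minimax (Theorems 2 and 3).

iii) For detection, the exponential dependence on $1/\eta$ is unavoidable under the Exponential Time Hypothesis (Theorem 4). Some margin is necessary unconditionally: for $b\le N-2$, an exact detector must store essentially one bit per attack hypothesis (Theorem 5).

Several ingredients are borrowed. Consistent state sets and their centers come from set-membership estimation [9], and permanent rejection of hypotheses is used in [4]. Shifted cuts go back to [10,11]. Averaging over random partitions that coarsen away from a given set is the Lipschitz extension method of Lee and Naor [12]. Graphs of pairwise conflicts between sensors appear in [13,14]. The main new step is a harmonic weighting of the string, which controls both the error of joining local solutions and the number of local hypotheses.

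### Outline

Section 2 states the problem and Section 3 develops the local tests. Sections 4–6 treat the detector, the observer and the controller. Section 7 gives the lower bounds, Section 8 gives examples, and Section 9 concludes. The longer proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean norm, and $e_1,e_2$ is the standard basis of $\mathbb R^2$. Intervals of vehicles or times contain integers only. The radius of the smallest closed disc containing a set $X$ is $\operatorname{rad}X$.

## 2 Problem Formulation

### 2.1 Motivating example

Take five vehicles and $b=1$. Suppose one sample shows that sensors 1 and 3 cannot both be attack-free, and the next shows the same for sensors 3 and 5. Then sensor 3 is attacked and the others are attack-free. This can happen while every adjacent pair looks consistent (Section 8). A good detector must therefore combine evidence across both vehicles and time.

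### 2.2 System model

Let $\mathcal V=\{1,\dots,N\}$. As in [1], vehicle $i$ has state $x_i=(s_i,v_i)^{\sf T}$, and

$$
\begin{aligned}
x_i(t+1)&=Ax_i(t)+Bu_i(t)+d_i(t),\\
y_{i,i}(t)&=x_i(t)+a_i(t)+n_{i,i}(t),\\
y_{i-1,i}(t)&=x_i(t)-x_{i-1}(t)+n_{i-1,i}(t),\qquad i\ge2,
\end{aligned}\tag{1}
$$

where $A=\begin{pmatrix}1&T\\0&1\end{pmatrix}$, $B=(0,T)^{\sf T}$ and $T>0$. The inputs are unconstrained.

**Assumption 1.** There are known $x_i^0$ and $q,\epsilon,\mu>0$ such that $\|x_i(0)-x_i^0\|\le q$, $\|d_i(t)\|\le\epsilon$, and every measurement noise has norm at most $\mu$.

### 2.3 Attack model

**Assumption 2.** The attack signals $a_i$ are arbitrary on an unknown fixed set $\mathcal S^a$ and vanish on $\mathcal S=\mathcal V\setminus\mathcal S^a$. A bound $|\mathcal S^a|\le b$ with $1\le b<N$ is known.

A *pattern* is a set $H\subseteq\mathcal V$ with $|H|\ge N-b$, that is, a candidate for $\mathcal S$.

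### 2.4 Problem

The data at time $t$ are the measurements up to $t$ and the inputs up to $t-1$. Let $I\subseteq\mathcal V$ be an interval, $W\subseteq I$, and $J$ a time interval. An array $z=(z_i(r))_{i\in I,r\in J}$ is an *$(\alpha,\beta)$-explanation of $(I,W)$ on $J$* if

$$\|z_i(0)-x_i^0\|\le\alpha q,\tag{2a}$$
$$\|z_i(r+1)-Az_i(r)-Bu_i(r)\|\le\alpha\epsilon,\tag{2b}$$
$$\|y_{i,i}(r)-z_i(r)\|\le\beta\mu\quad\text{for }i\in W,\tag{2c}$$
$$\|y_{i-1,i}(r)-z_i(r)+z_{i-1}(r)\|\le\beta\mu.\tag{2d}$$

Each inequality is imposed whenever the entries of $z$ in it are defined.

For $\eta\ge0$, let $\mathcal F_\eta(t)$ be the family of patterns $H$ for which $(\mathcal V,H)$ has a $(1+\eta,1+\eta)$-explanation on $[0,t]$. Let $X_i^\eta(t)$ be the set of values $z_i(t)$ of all these explanations. For a family $\mathcal F$ of patterns, put

$$\operatorname{att}\mathcal F=\mathcal V\setminus\bigcup_{H\in\mathcal F}H,\qquad \operatorname{free}\mathcal F=\bigcap_{H\in\mathcal F}H.$$

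The $(1,1)$-explanations of $(\mathcal V,H)$ on $[0,t]$ are exactly the trajectories that could have produced the data with $\mathcal S=H$. We call the data *admissible* if $\mathcal F_0(t)\neq\emptyset$.

A detector maps the data to two sets $\hat{\mathcal S}^a(t)$ and $\hat{\mathcal S}(t)$. Following [1], it is *fault-free* if these are always contained in $\mathcal S^a$ and $\mathcal S$, respectively. Equivalently, on admissible data,

$$\hat{\mathcal S}^a(t)\subseteq\operatorname{att}\mathcal F_0(t),\qquad \hat{\mathcal S}(t)\subseteq\operatorname{free}\mathcal F_0(t).$$

We call it *$\eta$-complete* if, on admissible data,

$$\hat{\mathcal S}^a(t)\supseteq\operatorname{att}\mathcal F_\eta(t),\qquad \hat{\mathcal S}(t)\supseteq\operatorname{free}\mathcal F_\eta(t).$$

An $\eta$-complete detector thus identifies, no later, everything identified by any detector that is fault-free for the bounds $(1+\eta)(q,\epsilon,\mu)$. The competitor may use unlimited computation and memory.

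**Problem:** Determine the cost of fault-free, $\eta$-complete detection, and obtain observers and controllers of comparable quality.

## 3 Local Test Architecture

### 3.1 Harmonic windows

Fix a pattern $H$. Let $\ell(m)$ be the largest element of $H\cap[1,m]$, and define

$$\omega(m)=\frac1{1+m-\ell(m)},\qquad \Omega(i,p)=\sum_{m=i}^{p-1}\omega(m)\quad(i\le p).\tag{3}$$

We set $\omega(m)=0$ if $\ell(m)$ does not exist. For a threshold $k>0$, let

$$\lambda^k(p)=\max\big(\{1\}\cup\{h\in H:\ h<p,\ \Omega(h,p)\ge k\}\big).\tag{4}$$

The *window* of $H$ at vehicle $p$ is

$$w_H^k(p)=(I,H\cap I),\qquad I=[\lambda^k(p),p].$$

We write it as a binary word, with a 1 for each member of $H$. A window starts with a 1 or at vehicle 1, so it determines the weights $\omega$ on its own interval.

**Lemma 1.** *For every $k>0$ and $p\in\mathcal V$:*

*i) all patterns together have at most $15(b+2)e^{2k}$ distinct windows at $p$;*

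*ii) each window contains at most $b+\lceil k\rceil+1$ vehicles;*

*iii) for $p<N$, $w_H^k(p+1)$ is determined by $w_H^k(p)$ and by whether $p+1\in H$.*

**Proof.** See Appendix A.

### 3.2 From local to global consistency

The next lemma joins explanations along the string.

**Lemma 2.** *Let $H$ be a pattern. Suppose that each window $w_H^k(p)$, $p\in\mathcal V$, has a $(1,1)$-explanation $z^p$ on $J$. Then $(\mathcal V,H)$ has a $(1,1+2/k)$-explanation $z$ on $J$. Moreover, $z_i$ is a convex combination of the $z_i^p$ with $p\ge i$ and $\Omega(i,p)<k$.*

**Proof.** See Appendix B.

**Remark 1.** Two explanations can disagree by $2\mu/\omega(m)$ at vehicle $m$, so the proof switches between them there with probability at most $\omega(m)/k$. A trusted sensor followed by $g-1$ distrusted ones then has weight about $\ln g$. This is also the order of the information needed to specify $g$. As a result, $b$ does not enter the base of the exponential in Lemma 1.

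The following lemma joins explanations in time. For an integer $\tau\ge1$, write $J_r=[\max\{r-\tau,0\},r]$.

**Lemma 3.** *Let $H$ be a pattern. Suppose that $(\mathcal V,H)$ has a $(1,\beta)$-explanation $z^r$ on $J_r$ for every $r\le t$. Then it has an $(\alpha,\beta)$-explanation $z$ on $[0,t]$ with $z(t)=z^t(t)$ and*

$$\alpha=1+\frac{2(b+1)\beta\mu}{\tau\epsilon}.$$

**Proof.** See Appendix C.

### 3.3 Trellis and communication structure

In this subsection and in Sections 4–6, fix $\eta\in(0,1]$ and set

$$K=\frac2\eta,\qquad \tau=\left\lceil\frac{4(b+1)\mu}{\eta\epsilon}\right\rceil.\tag{5}$$

Windows have threshold $K$ unless stated otherwise.

The *trellis* is a graph with $N$ layers. The nodes of layer $p$ are the distinct pairs $\big(w_H^K(p),\,|[1,p]\setminus H|\big)$. Consecutive nodes of a pattern are joined by an edge.

By Lemma 1 iii), a node and the next letter determine the next node. The trellis can therefore be built layer by layer, and each node has at most two successors. Reading the last letter of each window gives a bijection between paths from layer 1 to layer $N$ and patterns.

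Vehicle $p$ holds layer $p$. Its tests use its own data and those of at most $b+\lceil K\rceil$ predecessors.

**Assumption 3.** Communication is reliable. In each sampling period, these local data are exchanged, and one forward and one backward pass along the string are completed.

## 4 Detector Design

### 4.1 Detector algorithm

**Algorithm 1 (Window detector).** Initially no window is flagged. At each $t\ge0$:

1. *Local tests.* Each vehicle checks whether each of its unflagged windows has a $(1,1)$-explanation on $J_t$. A window that has none is flagged permanently.
2. *Passes.* Delete the nodes whose window is flagged. By forward and backward reachability, find the nodes that lie on a path from layer 1 to layer $N$. Call their windows *live*.
3. *Output.* Put $p$ in $\hat{\mathcal S}^a(t)$ if all live windows at $p$ end in 0. Put $p$ in $\hat{\mathcal S}(t)$ if they all end in 1.

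### 4.2 Detector properties

Let $\hat{\mathcal F}(t)$ be the family of patterns with no flagged window at time $t$. It may be exponentially large, and the algorithm never lists it.

**Theorem 1.** *Under Assumptions 1–3, for every $\eta\in(0,1]$, all inputs and all $t$,*

$$\mathcal F_0(t)\subseteq\hat{\mathcal F}(t)\subseteq\mathcal F_\eta(t).$$

*Hence Algorithm 1 is fault-free and $\eta$-complete. Per sample, each vehicle solves at most $15(b+2)e^{4/\eta}$ second-order cone feasibility problems, each in at most $2(b+\lceil K\rceil+1)(\tau+1)$ variables. It processes $O(b^2e^{4/\eta})$ trellis nodes. These bounds do not depend on $N$ or $t$.*

**Proof.** An explanation of $(\mathcal V,H)$ restricts to every window and every $J_r$. This gives the first inclusion.

Let $H\in\hat{\mathcal F}(t)$. Lemma 2 gives a $(1,1+\eta)$-explanation of $(\mathcal V,H)$ on each $J_r$, $r\le t$. Apply Lemma 3 with $\beta=1+\eta\le2$. By (5), $\alpha\le1+\beta\eta/2\le1+\eta$, so $H\in\mathcal F_\eta(t)$.

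The outputs are $\operatorname{att}\hat{\mathcal F}(t)$ and $\operatorname{free}\hat{\mathcal F}(t)$, and both operations reverse inclusions. The counts follow from Lemma 1. ∎

**Corollary 1.** *For rational data and parameters, a fault-free, $\eta$-complete detector can be run in time $2^{O(1/\eta)}$ times a polynomial in $N$, $\mu/\epsilon$ and the bit length of the numbers, per sample.*

**Proof.** Exact feasibility tests are not needed. Let a test pass whenever a $(1,1)$-explanation exists, and fail whenever no $(1+\delta,1+\delta)$-explanation exists. Such a test approximately minimizes the largest normalized residual in (2). This is a convex problem, and the ellipsoid method [15] solves it to the required accuracy in polynomial time.

The first inclusion of Theorem 1 is unaffected. Since (5) depends on the bounds only through $\mu/\epsilon$, the second holds with $1+\eta$ replaced by $(1+\eta)(1+\delta)$. Run the algorithm with margin $\eta/3$ and $\delta=\eta/3$. ∎

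**Remark 2.** If the passes use outdated flags, more patterns survive. Slow passes therefore delay identification but cause no false statement.

## 5 Observer Design

### 5.1 Observer algorithm

A window at $p$ *serves* vehicle $i$ if it contains $i$, if $\Omega(i,p)<K/2$, and if either $p=N$ or $\Omega(i,p)+\omega(p)\ge K/2$. These conditions can be read from the window. Define

$$\hat X_i(t)=\bigcup_{\substack{w\text{ live}\\ w\text{ serves }i}}\big\{z_i(t):\ z\text{ is a }(1,1)\text{-explanation of }w\text{ on }J_t\big\}.\tag{6}$$

This is a union of planar convex sets, at most one per window. The estimate $\hat x_i(t)$ is the center of the smallest closed disc containing $\hat X_i(t)$.

### 5.2 Observer property

Let $R_i(t)$ be the supremum of $\operatorname{rad}X_i^0(t)$ over admissible data. Every point of $X_i^0(t)$ is a possible state. Thus $R_i(t)$ is the least worst-case error of any estimator with access to all the data.

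**Theorem 2.** *Under Assumptions 1–3, for every $\eta\in(0,1]$, $i\in\mathcal V$ and $t\ge0$,*

$$x_i(t)\in X_i^0(t)\subseteq\hat X_i(t)\subseteq X_i^{2\eta}(t),$$

*and*

$$\|\hat x_i(t)-x_i(t)\|\le\operatorname{rad}\hat X_i(t)\le(1+2\eta)R_i(t).$$

**Proof.** See Appendix D.

**Remark 3.** If $2b<N$, any two patterns share a sensor within distance $2b$ of vehicle $i$. Inequality (B.1) then gives $R_i(t)\le2(2b+1)\mu$ for all $t$.

## 6 Controller Design

Let $s_i^*(t)$ be the prescribed position of vehicle $i$, and put $c=(1,2T)^{\sf T}$. Let $m_i(t)$ be the midpoint of the smallest closed interval containing $c^{\sf T}\hat X_i(t)$. We use

$$u_i(t)=\frac{s_i^*(t+2)-m_i(t)}{T^2}.\tag{7}$$

Let $E_i(t)$ be the infimum, over all causal controllers with access to all the data, of the worst-case value of $|s_i(t)-s_i^*(t)|$.

**Theorem 3.** *Under Assumptions 1–3 and for $\eta\in(0,1]$, the controller (7) ensures, simultaneously for all $i\in\mathcal V$ and $t\ge2$,*

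$$|s_i(t)-s_i^*(t)|\le(1+2\eta)E_i(t).$$

**Proof.** See Appendix E.

The theorem concerns position only. It makes no optimality claim about velocity error or control effort.

## 7 Limits on Detection

In this section $T,q,\epsilon,\mu$ are arbitrary fixed positive rationals, and detectors are deterministic and may be centralized. Put

$$\kappa=\min\Big\{\mu,\frac{\epsilon}{2+T}\Big\}.$$

Subtracting the noise-free response from the data, we may take $x_i^0=0$ and $u_i\equiv0$.

The next lemma shows that one sample can rule out exactly those patterns that contain a prescribed set.

**Lemma 4.** *Let $G\subseteq\mathcal V$ with $|G|\ge2$. Put $\gamma=\kappa/N$ if $|G|=2$, and $\gamma=\kappa/(34N^2)$ otherwise. There is a single sample $y^G$ of measurements such that:*

*i) if $0\le\eta\le\gamma/(4\mu)$, no $z\in(\mathbb R^2)^N$ satisfies (2c)–(2d) with $W=G$ and $\beta=1+\eta$;*

*ii) for each $h\in G$, some $z$ with $\max_i\|z_i\|\le\kappa$ satisfies (2c)–(2d) with $W=\mathcal V\setminus\{h\}$ and $\beta=1$.*

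**Proof.** See Appendix F.

Minimum vertex cover is NP-hard. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $2^{o(n)}$ on $n$-vertex graphs [16].

**Theorem 4.** *Consider algorithms that receive $N$, $b<N/2$, $\eta>0$ and admissible rational data of total bit length $M$, and return fault-free, $\eta$-complete sets. Unless ETH fails, none runs in time $2^{o(1/\eta)}\operatorname{poly}(M)$. Unless $\mathrm P=\mathrm{NP}$, none runs in time $\operatorname{poly}(M,1/\eta)$.*

**Proof.** See Appendix G.

The exponent in Corollary 1 therefore has the optimal order under ETH.

**Remark 4.** The string topology matters. If the relative sensors form a star, any two leaves are joined by a path of two edges. The construction for $|G|=2$ then works with $\gamma=\kappa/2$, with the other leaves following the center. The reduction of Appendix G, applied to the leaves, gives NP-hardness at the fixed margin $\eta=\kappa/(8\mu)$.

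We next bound memory. A detector *has an $m$-bit register* if, for some fixed $\tau'$, its outputs and register content at time $t$ are functions of $t$, the previous content and the last $\tau'$ samples. Storage of these samples is free, and $\tau'$ may be arbitrarily large. Algorithm 1 uses one bit per window.

**Theorem 5.** *Let $b\le N-2$ and $0\le\eta\le\kappa/(136\mu N^2)$. Every fault-free, $\eta$-complete detector with an $m$-bit register has*

$$m\ge\binom Nb-1.$$

**Proof.** See Appendix G.

## 8 Examples

**Size of the bank.** Appendix A bounds the number of windows per vehicle by $b+2$ times the number of light words, which are defined there. For $\eta=1$, these are the empty word and

$$1,\quad10,\quad11,\quad100,\quad101,\quad1000,\quad1001.$$

For $\eta=1/2$, enumeration gives 138 light words. With $N=100$ and $b=20$, the totals are as follows.

| Detector | Number of tests |
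|---|---|
| Algorithm 1, $\eta=1$ | at most $17{,}600$ |
| Algorithm 1, $\eta=1/2$ | at most $303{,}600$ |
| One test per set of $b$ sensors | about $5.4\times10^{20}$ |

**The five-vehicle example.** Let $N=5$ and $b=1$. After a zero sample, apply $y^{\{1,3\}}$ and $y^{\{3,5\}}$ from (F.1). The adjacent-pair statistic $\|y_{i-1,i}+y_{i-1,i-1}-y_{i,i}\|$ of [1] is at most $2\mu+\kappa/5$, below its threshold $3\mu$.

Algorithm 1 with $\eta=1$ flags the windows $111$ and $101$ at vehicle 3, and then at vehicle 5. Only the pattern $11011$ survives, so all five sensors are identified.

## 9 Conclusion and Future Work

In a noisy platoon, the best fault-free detector is combinatorial in both time and memory. Any fixed margin in the noise bounds removes this obstacle. A bank of local convex tests, linear in $N$ and in $b$, then gives near-optimal identification, estimation and position control.

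The constant 4 in the exponent has not been optimized, and the least memory needed at intermediate margins remains open. It would also be useful to know which sensing graphs other than the string admit such a scheme.

## Appendix

### A Proof of Lemma 1

Call a word *light* if it is empty, or if it starts with 1 and the weights of all its letters except the last sum to less than $k$.

By the maximality in (4), every window has the form $10^gv$ or $0^gv$, with $v$ light and $0\le g\le b$. In the second form the window starts at vehicle 1, so $p$ and $v$ determine $g$. Each light word therefore gives at most $b+2$ windows at $p$.

Split a nonempty light word into blocks $10^{g_1-1},\dots,10^{g_m-1}$. A block of length $g$ has weight $1+\frac12+\dots+\frac1g\ge\ln(g+1)$. The last letter has weight at most 1. Hence $\sum_l\ln(g_l+1)<k+1$, which means

$$1<e^{2k+2}\prod_{l=1}^m(g_l+1)^{-2}.$$

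Sum the right side over all finite sequences of positive integers. The number of nonempty light words is at most

$$e^{2k+2}\sum_{m\ge1}\Big(\frac{\pi^2}6-1\Big)^m<14e^{2k}.$$

Adding the empty word proves i).

Each 1 has weight one, so a light word has at most $\lceil k\rceil$ ones. A window has at most one further 1 and at most $b$ zeros. This proves ii).

For iii), note that $\lambda^k(p+1)\ge\lambda^k(p)$, and that the window at $p$ determines $H$ and $\omega$ on $[\lambda^k(p),p]$. It therefore determines $\lambda^k(p+1)$. ∎

### B Proof of Lemma 2

Suppose two arrays $z,z'$ both satisfy (2c) at vehicle $h$ and (2d) on all edges between $h$ and $i$. The triangle inequality gives

$$\|z_i(r)-z_i'(r)\|\le2\beta\mu\,(1+|i-h|).\tag{B.1}$$

Also, by (4),

$$p\ge i\ \text{ and }\ \Omega(i,p)<k\quad\Longrightarrow\quad\lambda^k(p)\in\{1\}\cup\big(H\cap[1,i-1]\big).\tag{B.2}$$

**Random cuts.** Put $\Phi(p)=\sum_{m=1}^p\omega(m)$ and $\Phi(0)=0$. Draw $\theta$ uniformly from $[0,k)$. Call $p$ a *cut* if the real interval $(\Phi(p-1),\Phi(p)]$ meets $\theta+k\mathbb Z$. This has probability at most $\omega(p)/k$.

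Let $\pi(i)$ be the first cut $p\ge i$, or $N$ if there is none. There is no cut in $[i,\pi(i)-1]$, and a half-open interval of length at least $k$ always meets $\theta+k\mathbb Z$. Hence $\Omega(i,\pi(i))<k$. By (B.2), the window at $\pi(i)$ contains $i$, and also $i-1$ if $i>1$. Define

$$\zeta_i(r)=z_i^{\pi(i)}(r).$$

Conditions (2a)–(2c) each involve one vehicle, so $\zeta$ satisfies them with $W=H$ and $\alpha=\beta=1$.

**Relative measurements.** Consider (2d) on the edge $(i-1,i)$. If $i-1$ is not a cut, then $\pi(i-1)=\pi(i)$, and the residual is at most $\mu$.

If $i-1$ is a cut, then $\omega(i-1)>0$, so $h=\ell(i-1)$ exists. By (B.2), the windows at $\pi(i-1)$ and at $\pi(i)$ both contain $[h,i-1]$. By (B.1),

$$\big\|z_{i-1}^{\pi(i-1)}(r)-z_{i-1}^{\pi(i)}(r)\big\|\le2\mu(i-h)=\frac{2\mu}{\omega(i-1)}.$$

Since $z^{\pi(i)}$ satisfies (2d) on this edge, the residual of $\zeta$ is at most $\mu+2\mu/\omega(i-1)$. Its expectation over $\theta$ is therefore at most $\mu+2\mu/k$.

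**Averaging.** Set $z=\mathbb E\,\zeta$, a finite convex combination. The left sides of (2) are convex, so $z$ is a $(1,1+2/k)$-explanation. The last assertion follows from $\pi(i)\ge i$ and $\Omega(i,\pi(i))<k$. ∎

### C Proof of Lemma 3

For $0\le r\le t$, define

$$z(r)=\frac1\tau\sum_{l=1}^{\tau}z^{\min\{r+l,t\}}(r).$$

Every term is defined at time $r$, and also at time $r+1$ when $r<t$. Clearly $z(t)=z^t(t)$. Convexity gives (2a), (2c) and (2d).

For $r<t$, shifting the summation index yields

$$z(r+1)=\frac1\tau\sum_{l=1}^{\tau}z^{\min\{r+l,t\}}(r+1)+\frac{z^{\min\{r+\tau+1,t\}}(r+1)-z^{r+1}(r+1)}\tau.$$

The $i$-th component of the first term is within $\epsilon$ of $Az_i(r)+Bu_i(r)$. Every vehicle is within distance $b$ of a member of $H$. By (B.1), the $i$-th component of the second term has norm at most $2(b+1)\beta\mu/\tau$. This proves (2b). ∎

### D Proof of Theorem 2

Put $k=K/2$. For a pattern $H$, let $p^+$ be the largest $p\in[i,N]$ with $\Omega(i,p)<k$. We claim that

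$$\lambda^K(p^+)\le\lambda^k(p)\qquad\text{for all }p\in[i,p^+].\tag{D.1}$$

This is clear if $\lambda^K(p^+)=1$. Otherwise $h=\lambda^K(p^+)$ lies in $H$ and $\Omega(h,p^+)\ge2k$. Since $\Omega(i,p^+)<k$, we get $h<i$ and $\Omega(h,p)\ge\Omega(h,i)>k$. Thus $\lambda^k(p)\ge h$, which proves (D.1).

In particular, $w_H^K(p^+)$ contains $i$, and it is the only window of $H$ that serves $i$.

**First inclusion.** Let $z$ be a $(1,1)$-explanation of $(\mathcal V,H)$ on $[0,t]$. Then $w_H^K(p^+)$ is live, and restricting $z$ shows that $z_i(t)\in\hat X_i(t)$.

**Second inclusion.** Let $\xi\in\hat X_i(t)$. There are $H\in\hat{\mathcal F}(t)$ and a $(1,1)$-explanation $z^*$ of $w_H^K(p^+)$ on $J_t$ with $z_i^*(t)=\xi$.

Each window $w_H^k(p)$ is contained in $w_H^K(p)$, so it has a $(1,1)$-explanation on every $J_r$, $r\le t$. For $r=t$ and $p\in[i,p^+]$, choose this explanation to be the restriction of $z^*$, as (D.1) allows.

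Lemma 2 gives a $(1,1+2\eta)$-explanation of $(\mathcal V,H)$ on each $J_r$. By its last assertion, the one on $J_t$ takes the value $\xi$ at $(i,t)$. Lemma 3, with $\beta=1+2\eta\le3$, preserves this value and gives $\alpha\le1+3\eta/2$. Hence $\xi\in X_i^{2\eta}(t)$.

**Error bound.** Let $x^u$ be the noise-free response to $x^0$ and the inputs. Let $\tilde y$ be the measurements minus the noise-free measurements of $x^u$. The set $X_i^\eta(t)-x_i^u(t)$ depends on the data only through $\tilde y$. Denote it by $Y^\eta(\tilde y)$. By homogeneity of (2),

$$Y^{2\eta}(\tilde y)=(1+2\eta)\,Y^0\big(\tilde y/(1+2\eta)\big).\tag{D.2}$$

This set is nonempty, so the rescaled data are admissible. Its radius is therefore at most $(1+2\eta)R_i(t)$. ∎

### E Proof of Theorem 3

From (1),

$$s_i(t+2)=c^{\sf T}x_i(t)+T^2u_i(t)+(1,T)\,d_i(t)+(1,0)\,d_i(t+1).$$

The sum of the last two terms can take any value in $[-\bar\epsilon,\bar\epsilon]$, where $\bar\epsilon=\epsilon(1+\sqrt{1+T^2})$. Let $D$ be the supremum, over admissible $\tilde y$, of half the diameter of $c^{\sf T}Y^0(\tilde y)$.

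Fix any causal controller and an admissible $\tilde y$. Each point of $Y^0(\tilde y)$ arises from some allowed initial error, noise and attack that produce $\tilde y$. By induction on time, all these choices give the same closed-loop measurements and inputs up to $t$. Thus $c^{\sf T}x_i(t)+T^2u_i(t)$ ranges over a translate of $c^{\sf T}Y^0(\tilde y)$. It follows that $E_i(t+2)\ge D+\bar\epsilon$.

For the controller (7), Theorem 2 and (D.2) give $|c^{\sf T}x_i(t)-m_i(t)|\le(1+2\eta)D$. Its position error at $t+2$ is at most $(1+2\eta)D+\bar\epsilon\le(1+2\eta)E_i(t+2)$. ∎

### F Proof of Lemma 4

Write $G=\{h_1<\dots<h_m\}$. For $1\le l<m$, let $g_l=e_1$ if $l$ is odd and $g_l=e_2$ if $l$ is even. Put $g_0=g_m=0$ and $f_l=g_l-g_{l-1}$, so that $1\le\|f_l\|\le\sqrt2$ for $1\le l\le m$. Define $y^G$ by

$$y_{h_l,h_l}=\mu\frac{f_l}{\|f_l\|},\qquad y_{i-1,i}=(\mu+\gamma)g_l\quad(h_l<i\le h_{l+1}),\tag{F.1}$$

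with all other measurements zero.

**Proof of i).** Suppose that $z$ exists. Projecting (2c) on $f_l$ and (2d) on $g_l$ gives

$$f_l^{\sf T}z_{h_l}\ge-\sqrt2\,\eta\mu,\qquad g_l^{\sf T}(z_i-z_{i-1})\ge\gamma-\eta\mu>0\quad(h_l<i\le h_{l+1}).$$

Summation by parts and $m\le2(m-1)$ yield

$$0=\sum_{l=1}^mf_l^{\sf T}z_{h_l}+\sum_{l=1}^{m-1}g_l^{\sf T}(z_{h_{l+1}}-z_{h_l})\ge(m-1)\big(\gamma-(1+2\sqrt2)\eta\mu\big)>0,$$

a contradiction.

**Proof of ii).** Let $h=h_j$. We specify $z$ on $G$, interpolate linearly between consecutive elements, and extend it by constants outside $[h_1,h_m]$. The edges outside this interval then have zero residual. Sensors outside $G$ satisfy (2c) as soon as $\|z_i\|\le\kappa\le\mu$.

If $m=2$, let $h'$ be the other element of $G$ and put $z_{h_l}=\gamma(h_l-h')e_1$. Then $\|z_i\|\le\gamma N=\kappa$. The residuals at sensor $h'$ and on the edges within $[h_1,h_2]$ equal $\mu$.

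Now let $m\ge3$. Define numbers $\sigma_l,\rho_l$ by

$$\sigma_1=\rho_m=0,\qquad\rho_l=\sigma_l+1\ \ (l\ne j),\qquad\sigma_{l+1}=\rho_l+h_{l+1}-h_l\ \ (l<m).$$

These equations are solved forward from $\sigma_1$ to $\sigma_j$, and backward from $\rho_m$ to $\rho_j$. All the numbers have modulus at most $2N$. Put

$$z_{h_l}=2\gamma(\sigma_lg_{l-1}+\rho_lg_l).$$

Every coordinate of every $z_i$ has modulus at most $4\gamma N$. Hence $\|z_i\|^2\le32\gamma^2N^2\le\kappa^2$.

For $l\ne j$ we have $f_l^{\sf T}z_{h_l}=2\gamma(\rho_l-\sigma_l)=2\gamma$. Therefore

$$\|y_{h_l,h_l}-z_{h_l}\|^2\le\mu^2-2\sqrt2\,\mu\gamma+32\gamma^2N^2\le\mu^2.$$

For $h_l<i\le h_{l+1}$, the increment $z_i-z_{i-1}$ has component $2\gamma$ along $g_l$. Its other component has modulus at most $8\gamma N$. The squared residual in (2d) is at most

$$(\mu-\gamma)^2+64\gamma^2N^2\le\mu^2-2\mu\gamma+65\gamma^2N^2\le\mu^2.$$

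Both bounds use $34\gamma N^2\le\mu$. ∎

### G Proofs of Theorems 4 and 5

Consider a record that starts with a zero sample and continues with zero samples and samples $y^G$. Let $\mathcal G$ be the family of sets $G$ used up to time $t$. If $\eta$ satisfies Lemma 4 i) for all of them, then

$$\mathcal F_0(t)=\mathcal F_\eta(t)=\{\text{patterns containing no member of }\mathcal G\}.\tag{G.1}$$

Indeed, Lemma 4 i) excludes every other pattern. For a pattern on the right side, choose $z(r)$ at each time by Lemma 4 ii), with $z(r)=0$ at zero samples. Then (2a) holds. So does (2b), because $\|A\|\le1+T$ gives

$$\|z_i(r+1)-Az_i(r)\|\le(2+T)\kappa\le\epsilon.$$

**Proof of Theorem 4.** Take a graph on $\{1,\dots,n\}$ with vertex cover number $\nu$. Add the edges $\{n+1,n+2\}$ and $\{n+2,n+3\}$. Put $N=2n+3$ and $\eta=\kappa/(4\mu N)$, and present one sample $y^G$ for each edge $G$. These data are rational and have size polynomial in $n$.

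By (G.1), the feasible patterns are the complements of the vertex covers of size at most $b$ in the enlarged graph. There are two cases.

- If $b\ge\nu+2$, some such cover avoids $n+2$. A fault-free detector does not declare $n+2$ attacked.
- If $b=\nu+1$, such covers exist and all contain $n+2$. An $\eta$-complete detector declares it attacked.

Run the detector for $b=n+1,n,\dots$, stopping when it first declares $n+2$ attacked. This happens at $b=\nu+1$, and every run uses admissible data with $1\le b<N/2$. Since $1/\eta=\Theta(n)$, the two running times in the theorem would solve vertex cover in time $2^{o(n)}$ and in polynomial time, respectively. ∎

**Proof of Theorem 5.** Let $H_0,\dots,H_{n-1}$ be the patterns of size $N-b$, where $n=\binom Nb$. For each $P\subseteq[1,n-1]$, form the following record. After a zero sample, present at each time $l\in[1,n-1]$ the sample $y^{H_l}$ if $l\in P$, and zero otherwise. Then present $\tau'$ zero samples.

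Suppose that $m<n-1$. Then two different sets $P,P'$ lead to the same register content. Without loss of generality, there is $l\in P'\setminus P$. Continue both records with the samples $y^{H_j}$ for all $j\notin\{0,l\}$, in the same order. The detector gives the same final output on both records.

By (G.1), the record of $P'$ has $\mathcal F_0(t)=\mathcal F_\eta(t)=\{H_0\}$. Larger patterns are excluded because each contains at least two sets of size $N-b$. Completeness forces $\hat{\mathcal S}^a(t)\supseteq\mathcal V\setminus H_0$.

On the record of $P$, however, $H_l\in\mathcal F_0(t)$. A fault-free detector cannot declare any element of the nonempty set $H_l\setminus H_0$ attacked. This is a contradiction. ∎
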